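\documentclass[12pt]{amsart}

\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\numberwithin{example}{section}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\title{Interpolation and perfect coherence without duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Simultaneous lower bounds on numbers of true discoveries are ``perfectly coherent'' if no better bound follows logically from them. Tran, Leung and Hemerik (2026) proved that repeated interpolation achieves perfect coherence when the sets with a positive initial bound have a totally unimodular incidence matrix. Their proof combines linear programming duality, two applications of an integrality theorem, and a weighted aggregation inequality. We give a short, self-contained proof of the full theorem. It takes a minimal set of hypotheses that is expensive to cover, and shows by averaging that the initial bounds allow all of these hypotheses to be true. The only tools are compactness and Cramer's rule.
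\end{abstract}

\maketitle

\section{Introduction}

A multiple testing procedure with a \emph{true discovery guarantee} (TDG) reports, for every set of hypotheses, a lower confidence bound on how many of them are false. Because the bounds hold simultaneously, anything deduced from them may be reported at the same confidence level. \emph{Interpolation} is a rule for making such deductions \citep{blanchard2020,Goeman2021}, and a procedure that this rule leaves unchanged is called \emph{coherent}.

Interpolation can miss valid deductions, however often it is repeated. This was pointed out by \citet{Tran2026} and by \citet{Perier2026}, who call a procedure \emph{perfectly coherent} and \emph{strongly coherent}, respectively, when no deduction remains. On the positive side, \citet[Theorem 3]{Tran2026} proved that repeated interpolation misses nothing if the initial bounds are supported on a totally unimodular family of sets. This includes the nested families of \citet{blanchard2020} and the forests of \citet{Durand2020}.

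The purpose of this paper is to give a simpler proof of that theorem. We first read coherence as a statement about covers (Section~\ref{sec:coherence}). We then exhibit, for each interpolated bound, a configuration of true and false hypotheses that attains it (Section~\ref{sec:perfect}). The configuration is obtained by deleting hypotheses until a minimal set remains, a device borrowed from the theory of graphs and hypergraphs \citep{Lovasz1972,Lovasz1975}. The proof, in Appendix~\ref{app:TU}, uses no duality theorem and takes no result from the papers cited. In the Discussion (Section~\ref{sec:discussion}), we note how much of total unimodularity it needs.

\section{Interpolation and covers}\label{sec:coherence}

Consider hypotheses $(\cH_i)_{i\in\cI}$ about the distribution $\mathrm P$ of the data, where $\cI$ is finite, and let $\cI_1=\{i:\mathrm P\notin\cH_i\}$ index the false ones. A TDG procedure at level $\alpha$ is a data-dependent function $d:2^{\cI}\to\mathbb Z$, with $0\le d(\cS)\le|\cS|$, such that
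\begin{equation*}
 \mathrm P\bigl(d(\cS)\le|\cI_1\cap\cS|\text{ for all }\cS\subseteq\cI\bigr)\ge1-\alpha
\end{equation*}
for every $\mathrm P$ in the model. Its interpolation, in the sense of \citet{Goeman2021}, is
\begin{equation*}
 \bar d(\cS)=\max_{\cU\subseteq\cI}\{d(\cU)-|\cU\setminus\cS|+d(\cS\setminus\cU)\}.
\end{equation*}
We have $d(\cS)\le\bar d(\cS)\le|\cS|$, so after finitely many rounds interpolation arrives at a coherent procedure $\check d\ge d$.

Coherence is easier to use in terms of the upper bound $v(\cS)=|\cS|-\check d(\cS)$ on the number of false discoveries, as in equation (7) of \citet{Perier2026}. Since $|\cS|+|\cU\setminus\cS|=|\cU|+|\cS\setminus\cU|$, coherence of $\check d$ gives
\begin{equation*}
 v(\cS)\le v(\cU)+v(\cS\setminus\cU)\quad\text{for all }\cS,\cU\subseteq\cI.
\end{equation*}
If $\cU_1,\dots,\cU_\ell$ cover $\cS$, we can use this inequality to remove them from $\cS$ one at a time. As $v(\varnothing)=0$ and $\check d\ge d$, the result is
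\begin{equation}\label{cover}
 v(\cS)\le\sum_{j=1}^{\ell}\bigl(|\cU_j|-d(\cU_j)\bigr)
 \quad\text{whenever }\cS\subseteq\cU_1\cup\dots\cup\cU_\ell.
\end{equation}
In words, if using a set $\cU$ costs $|\cU|-d(\cU)$, then every cover of $\cS$ costs at least $v(\cS)$. We need no other consequence of coherence.

\section{From covers to perfect coherence}\label{sec:perfect}

The values of $\cI_1$ that $d$ does not rule out form the family
\begin{equation*}
 \cA(d)=\{\cJ\subseteq\cI: d(\cS)\le|\cJ\cap\cS|\text{ for all }\cS\subseteq\cI\},
\end{equation*}
which always contains $\cI$. The best bound that can be deduced from $d$ is therefore
\begin{equation*}
 \tilde d(\cS)=\min_{\cJ\in\cA(d)}|\cJ\cap\cS|.
\end{equation*}
Following \citet{Tran2026}, we refer to $\tilde d$ as the \emph{maximization} of $d$. Perfect coherence means that $d=\tilde d$.

\subsection{Why is total unimodularity enough?}

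List the sets on which $d$ is positive as $\cR_1,\dots,\cR_n$. Their incidence matrix $\bM$ has $\bM_{ki}=1$ if $i\in\cR_k$ and $\bM_{ki}=0$ otherwise. It is \emph{totally unimodular} if all its minors equal $-1$, $0$ or $1$. The next two results are proved in Appendix~\ref{app:TU}.

\begin{theorem}[Tran, Leung and Hemerik]\label{thm:TU}
Let $d$ be a TDG procedure whose incidence matrix $\bM$ is almost surely totally unimodular. Then, almost surely, $\check d(\cS)=\tilde d(\cS)$ for all $\cS\subseteq\cI$.
\end{theorem}

To make sure that every set can be covered, extend the list to $\cR_1,\dots,\cR_N$ by appending all singletons of $\cI$. Give $\cR_k$ the non-negative integer cost
\begin{equation*}
 c_k=|\cR_k|-d(\cR_k).
\end{equation*}
A vector $\by\in[0,\infty)^N$ gives the index $i$ the \emph{weight} $\sum_{k:i\in\cR_k}y_k$, and has \emph{cost} $\sum_kc_ky_k$. It is a \emph{fractional cover} of $\cT\subseteq\cI$ if it gives every $i\in\cT$ weight at least $1$.

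\begin{lemma}\label{lem:integer}
If $\bM$ is totally unimodular, then every $\cT\subseteq\cI$ has a cheapest fractional cover whose entries are all $0$ or $1$.
\end{lemma}

The theorem is deduced as follows. By Lemma~\ref{lem:integer} and \eqref{cover}, every fractional cover of $\cS$ costs at least $t=v(\cS)$. Shrink $\cS$ to a minimal set $\cT$ with this property, so that omitting any one element of $\cT$ allows a cover of cost at most $t-1$. If $\cR_k$ contains $m$ elements of $\cT$, then the $m$ corresponding covers, together with $\cR_k$, cover $\cT$ at least $m$ times. Hence
\begin{equation*}
 mt\le m(t-1)+c_k,\quad\text{that is,}\quad m\le c_k.
\end{equation*}
So the initial bounds allow all hypotheses in $\cT$ to be true. There are at least $t$ of them, and the bound $v(\cS)=t$ cannot be improved.

\begin{example}
Let $\cS=\cI=\{1,2,3\}$ and $d(\{1,2\})=d(\{2,3\})=1$, with $d=0$ elsewhere. Here $\check d(\cS)=1$ and $t=2$. The minimal set is $\cT=\{1,3\}$, and its complement $\{2\}\in\cA(d)$ attains the bound.

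Adding the bound $d(\{1,3\})=1$ gives the counterexample of \citet[Example 3.1]{Tran2026}. We still have $t=2$, but putting $y_k=1/2$ on each of the three pairs now covers $\cS$ at cost $3/2$. The conclusion of Lemma~\ref{lem:integer} fails, and indeed $\tilde d(\cS)=2>\check d(\cS)$.
\end{example}

For comparison, \citet[Appendix C]{Tran2026} express $\tilde d(\cS)$ as an integer program, relax it by the integrality theorem for totally unimodular matrices, apply strong duality, and apply the integrality theorem again to the dual. They then compare the dual optimum with $\check d(\cS)$ through an inductively proved inequality for weighted, overlapping sets. Here \eqref{cover} takes the place of that inequality. The count above replaces the integer program, its relaxation and strong duality. What remains of integrality is Lemma~\ref{lem:integer}, which we prove directly.

The ingredients have a history. The proof of Lemma~\ref{lem:integer} is the standard argument for the easy direction of the theorem of \citet{Hoffman1956}. Passing to a minimal set and combining optimal solutions for its one-element deletions is an idea from Lov\'asz's proof of K\H{o}nig's theorem \citep{Lovasz1975} and from the theory of normal hypergraphs; see \citet{Lovasz1972} and the survey of \citet{Schrijver1979}. \citet{Scheidweiler2009} use a related argument, with matchings in place of covers. The underlying equality between packing and covering is classical. Our contribution is the adaptation of this method, with costs, into a direct proof of Theorem~\ref{thm:TU}.

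\subsection{The link with closed testing}

The other theorem of \citet{Tran2026}, their Theorem 5, is independent of the above. A \emph{suite of valid local tests} $\varphi$ consists of a level-$\alpha$ test $\phi_{\cV}\in\{0,1\}$ of $\bigcap_{i\in\cV}\cH_i$ for each $\cV\subseteq\cI$, with $\phi_\varnothing=0$. It induces the \emph{closed testing procedure}
\begin{equation}\label{closed}
 d_\varphi(\cS)=\min\{|\cS\setminus\cU|:\cU\subseteq\cS,\ \phi_{\cV}=0\text{ for some }\cV\supseteq\cU\}.
\end{equation}

\begin{theorem}[Tran, Leung and Hemerik]\label{thm:closed}
The perfectly coherent TDG procedures are exactly the procedures $d_\varphi$ induced by suites of valid local tests.
\end{theorem}

Short proofs of this result are already available \citetext{\citealp[Proposition 3.10]{Perier2026}; \citealp[Proposition 4.1]{Clerico2026}}. We record their argument in Appendix~\ref{app:closed} for completeness and claim no novelty for it.

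\section{Discussion}\label{sec:discussion}

Total unimodularity enters the proof of Theorem~\ref{thm:TU} only through Lemma~\ref{lem:integer}. Thus $\check d=\tilde d$ whenever, for the observed costs, no subset of $\cI$ has a fractional cover that is cheaper than all of its ordinary covers by the sets $\cR_k$.

For instance, a $0$--$1$ matrix $\mathbf A$ is \emph{balanced} if it has no square submatrix of odd order with exactly two ones in each row and column. For such a matrix, all vertices of $\{\by\ge\mathbf 0:\mathbf A\by\ge\mathbf 1\}$ are integral \citep{Berge1972,Fulkerson1974}. Appending unit rows, deleting columns and transposing all preserve balancedness. With this classical result in place of Lemma~\ref{lem:integer}, the same proof therefore shows that repeated interpolation is perfectly coherent whenever $\bM$ is balanced.

\appendix

\section{Proofs of Lemma~\ref{lem:integer} and Theorem~\ref{thm:TU}}\label{app:TU}

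Both proofs are deterministic. We fix a realization of $d$ for which $\bM$ is totally unimodular.

\subsection{Proof of Lemma~\ref{lem:integer}}

The incidence matrix $\bM'$ of $\cR_1,\dots,\cR_N$ is also totally unimodular. Indeed, each appended row has a single $1$, so any minor can be expanded along the appended rows that it contains.

Replacing each $y_k$ by $\min(y_k,1)$ preserves a fractional cover and does not raise its cost. We may therefore minimize over the fractional covers of $\cT$ in $[0,1]^N$, which form a nonempty compact set. Among the minimizers, choose $\by$ of largest Euclidean norm. Suppose that $K=\{k:0<y_k<1\}$ is nonempty, and let $E$ be the set of $i\in\cT$ of weight exactly $1$.

The $K\times E$ submatrix of $\bM'$ has linearly independent rows. Otherwise some $\bz\ne\mathbf 0$ supported on $K$ satisfies $\sum_kz_k\bM'_{ki}=0$ for all $i\in E$. For small $\varepsilon>0$, both $\by\pm\varepsilon\bz$ are then fractional covers of $\cT$ in $[0,1]^N$. Their costs average to the minimum, so both are minimizers. Their squared norms average to $\|\by\|^2+\varepsilon^2\|\bz\|^2$, contrary to the choice of $\by$.

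Hence some $|K|$ columns of this submatrix form an invertible matrix $\bB$, and $\det\bB=\pm1$. Write $\by_K=(y_k)_{k\in K}$. The vector $\by_K^\top\bB$ is integral, because the weights on $E$ equal $1$ and the entries of $\by$ outside $K$ are integers. By Cramer's rule $\bB^{-1}$ is integral, and thus so is $\by_K$. This contradicts the definition of $K$. \qed

\subsection{Proof of Theorem~\ref{thm:TU}}

We first show that $\check d\le\tilde d$. If $\cJ\in\cA(d)$, then for all $\cS,\cU\subseteq\cI$,
\begin{equation*}
 d(\cU)-|\cU\setminus\cS|+d(\cS\setminus\cU)
 \le|\cJ\cap\cU\cap\cS|+|\cJ\cap(\cS\setminus\cU)|=|\cJ\cap\cS|.
\end{equation*}
So $\cJ\in\cA(\bar d)$, and by repetition $\cJ\in\cA(\check d)$. Minimizing over $\cJ$ gives $\check d\le\tilde d$.

For the opposite inequality, fix $\cS\subseteq\cI$ and put $t=v(\cS)=|\cS|-\check d(\cS)$. Call a set \emph{expensive} if each of its fractional covers costs at least $t$. By Lemma~\ref{lem:integer} and \eqref{cover}, $\cS$ is expensive. Let $\cT$ be an inclusion-minimal expensive subset of $\cS$. Covering $\cT$ by singletons costs at most $|\cT|$, so
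\begin{equation}\label{size}
 |\cT|\ge t.
\end{equation}
For each $i\in\cT$, let $\by^{(i)}$ be a cheapest fractional cover of $\cT\setminus\{i\}$. Its cost is less than $t$ by minimality and is an integer by Lemma~\ref{lem:integer}, so it is at most $t-1$.

We claim that
\begin{equation}\label{packing}
 |\cT\cap\cR_k|\le c_k\quad\text{for every }k.
\end{equation}
Put $m=|\cT\cap\cR_k|$. As $c_k\ge0$, we may assume $m\ge1$. With $\mathbf e_k$ the $k$th unit vector, let
\begin{equation*}
 \by=\mathbf e_k+\sum_{i\in\cT\cap\cR_k}\by^{(i)}.
\end{equation*}
An index $j\in\cT\setminus\cR_k$ receives weight at least $1$ from each of the $m$ vectors $\by^{(i)}$. An index $j\in\cT\cap\cR_k$ receives weight at least $1$ from each of the $m-1$ vectors with $i\ne j$, and weight $1$ from $\mathbf e_k$. Therefore $\by/m$ is a fractional cover of the expensive set $\cT$, and
\begin{equation*}
 mt\le\operatorname{cost}(\by)\le c_k+m(t-1).
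\end{equation*}
This proves \eqref{packing}.

Finally, let $\cJ=\cI\setminus\cT$. By \eqref{packing}, $|\cJ\cap\cR_k|\ge|\cR_k|-c_k=d(\cR_k)$ for every $k$. Since $d$ vanishes on all other sets, $\cJ\in\cA(d)$. Using \eqref{size}, we conclude that
\begin{equation*}
 \tilde d(\cS)\le|\cJ\cap\cS|=|\cS|-|\cT|\le|\cS|-t=\check d(\cS),
\end{equation*}
as required. \qed

\section{Proof of Theorem~\ref{thm:closed}}\label{app:closed}

For a given $\cV$ in \eqref{closed}, the best choice of $\cU$ is $\cS\cap\cV$. This yields the known formula \citep[Lemma 1]{Goeman2021}
\begin{equation}\label{onestep}
 d_\varphi(\cS)=\min\{|\cS\setminus\cV|:\cV\subseteq\cI,\ \phi_{\cV}=0\}.
\end{equation}
If $d=d_\varphi$ for a valid suite, then taking $\cV=\cI\setminus\cI_1$ shows that $d$ is a TDG procedure. By \eqref{onestep}, $\cI\setminus\cV\in\cA(d)$ whenever $\phi_{\cV}=0$, and hence $\tilde d\le d$. The inequality $\tilde d\ge d$ holds by definition, so $d$ is perfectly coherent.

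Conversely, given a TDG procedure $d$, set $\phi_{\cV}=0$ if $\cI\setminus\cV\in\cA(d)$ and $\phi_{\cV}=1$ otherwise. Then $\phi_\varnothing=0$. If all hypotheses in $\cV$ are true, then $\cI_1\subseteq\cI\setminus\cV$, so $\phi_{\cV}=0$ on the event $\{\cI_1\in\cA(d)\}$, which has probability at least $1-\alpha$. The suite is therefore valid. By \eqref{onestep}, $d_\varphi=\tilde d$, and this equals $d$ when $d$ is perfectly coherent. \qed

\end{document}
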